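# AN ENTROPIC LAMAN THEOREM: WHAT A SIMILARITY GRAPH REVEALS ABOUT RANDOM DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, to first order, how much the exact edge weights of a similarity graph reveal about discrete data. Each data point has $F$ independent features over a fixed finite alphabet, with symbol probabilities bounded away from zero. The graph is fixed before the features are drawn. It is otherwise arbitrary, as is the set of points known to the adversary. Give each set of unknown points a score equal to its entropy minus $\frac12\log_2F$ for every edge that meets it. We prove that, as $F\to\infty$, the adversary's remaining uncertainty equals the largest score, up to $o(F)$ bits per unknown point. A minimum cut therefore locates the points that lose their privacy. For uniform binary data, every regular graph with no known points has its threshold at degree $(4+o(1))F/\log_2F$. The proof combines the polynomial Freiman–Ruzsa theorem with an interpolation that adds nodes and features together.

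***Index Terms***— Semi-supervised learning, privacy, graph rigidity, entropy, additive combinatorics

## 1. INTRODUCTION

Graph-based semi-supervised learning spreads labels along edges whose weights are functions of pairwise distances [2]. When the data belong to different parties, each disclosed weight is an equation about private data. Güler, Avestimehr and Ortega [1] proposed to disclose few weights, and to measure privacy by the number of candidates consistent with them. For integer features they bounded this number when one distance to a known point is disclosed, and left the case of several distances open. Their broader aim was to understand how privacy depends on the structure of the graph.

This paper considers that question for an arbitrary graph. The adversary sees all the weights and knows some of the points. It could be a client, a coalition of clients, or a party that obtains distances among points it does not hold, as in [3, 4]. In general it faces a coupled system of equations, and it may identify a group of points even though none of them has a known neighbor.

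Existing methods address other regimes. Locating *one* discrete point from known anchors is a version of coin weighing. Sharp thresholds of order $F/\log F$ are known for such problems [5–7], and all-or-nothing transitions are known for noiseless channels with independent observations [8]. For many unknown points, one can insert nodes one at a time and treat earlier nodes as anchors, but this loses a factor of two on dense regular graphs. Binary Gram matrices can be factored efficiently when the number of points is at least quadratic in $F$ [9], far above our threshold. For generic *real* points, the subject is rigidity theory. Laman's theorem [10] characterizes planar rigidity by counting edges, while a characterization in dimension three or more is a long-standing open problem. Peled [11] recently showed that the count is asymptotically correct for sparse random graphs in fixed dimension.

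In this paper, we prove that for high-dimensional discrete data with independent features, the count is asymptotically correct for *every* graph. If $n$ points are unknown, the remaining uncertainty is

$$\max_{\mathcal T}\Big\{\text{entropy of }\mathcal T-\tfrac12\log_2F\cdot\#\{\text{edges meeting }\mathcal T\}\Big\}+o(nF),\tag{1}$$

where $\mathcal T$ ranges over sets of unknown points (Theorem 1). There is no assumption on the size, degrees, girth or expansion of the graph. Theorem 2 then identifies which points are exposed and which are protected. To our knowledge, no such formula was known for general graphs.

It is easy to see that the adversary learns no more than (1) allows. The difficulty is to exclude hidden dependencies among the distances. We show that any uncertainty about the neighbors of a node acts on its distances like uniform noise on a subgroup. This subgroup has a short description, so it cannot also mask the node's own features. An interpolation turns this local fact into the global count.

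The proof uses the polynomial Freiman–Ruzsa theorem [12], whose application to coding in [13] is a precedent. It also borrows pinning [14], entropic sumset inequalities [15], and area arguments from coding theory [16]. The first step of Lemma 4 is a variant of an anti-concentration theorem of Rao and Yehudayoff [17]. The idea of seeking a fixed group of periods was suggested by work on secant varieties [18].

Note that the results are asymptotic and information-theoretic, and give no efficient attack. They do not cover graphs selected from the features themselves, such as the particular construction in [1], or leakage through label propagation messages.

**Notation.** Logarithms are in base two, and $[t]=\{1,\dots,t\}$. A *$p$-random* subset contains each element independently with probability $p$. Constants in $O(\cdot)$ depend only on the quantities $\mathcal X,\phi,\beta$ defined below. Terms $o(\cdot)$ refer to $F\to\infty$ and may also depend on parameters declared fixed. They are uniform in everything else.

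## 2. THE DISTANCE DISCLOSURE FRAMEWORK

**Data and Distances.** Fix a finite alphabet $\mathcal X$ with at least two symbols, a number $\beta>0$, and a symmetric function $\phi:\mathcal X^2\to\{0,\dots,b\}$ that vanishes exactly on the diagonal. A random array is *admissible* if its entries are independent and each takes every value in $\mathcal X$ with probability at least $\beta$. The entries may have different laws. Each has entropy between $\beta$ and $\log|\mathcal X|$.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed finite simple graph. Node $v$ holds the row $\mathbf x_v=(x_{v1},\dots,x_{vF})$ of an admissible array $\mathbf X$. Edge $uv$ discloses

$$D_{uv}=\sum_{i=1}^F\phi(x_{ui},x_{vi}).$$

This includes Hamming and $\ell_1$ distances. With $\mathcal X=\{0,\dots,s\}$ and $\phi(\xi,\xi')=(\xi-\xi')^2$, it is equivalent to disclosing the Gaussian weights of [1]. Mixtures of admissible laws, and graphs built from class labels, are covered conditionally on the labels.

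**Privacy Measure.** The adversary knows the laws, the graph, $\mathbf D=(D_{uv})_{uv\in\mathcal E}$, and the rows $\mathbf X_{\mathcal K}$ of a fixed set $\mathcal K\subseteq\mathcal V$. Put $\mathcal U=\mathcal V\setminus\mathcal K$, $n=|\mathcal U|$, $h_v=H(\mathbf x_v)$, and $h(\mathcal T)=\sum_{v\in\mathcal T}h_v$. Our measure is

$$\mathsf P=H(\mathbf X_{\mathcal U}\mid\mathbf X_{\mathcal K},\mathbf D)=h(\mathcal U)-H(\mathbf D\mid\mathbf X_{\mathcal K}).\tag{2}$$

For uniform features, $\mathsf P$ is the expected logarithm of the number of candidate datasets.

**Edge Counts.** Set $\ell=\frac12\log F$. Since $D_{uv}$ is an integer with variance $O(F)$,

$$H(D_{uv})\le\ell+O(1).\tag{3}$$

Let $e(\mathcal T)$ be the number of edges with at least one endpoint in $\mathcal T$, and define

$$\Pi=\max_{\mathcal T\subseteq\mathcal U}\{h(\mathcal T)-\ell\,e(\mathcal T)\}.$$

An *assignment* gives each edge to one of its unknown endpoints. If node $v$ may receive at most $c_v\in\mathbb N$ edges, then by max-flow min-cut the largest number of edges that can be assigned is

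$$\min_{\mathcal T\subseteq\mathcal U}\Big\{e(\mathcal T)+\sum_{v\in\mathcal U\setminus\mathcal T}c_v\Big\}.\tag{4}$$

The same network, with capacities $h_v/\ell$, computes $\Pi$.

## 3. PRIVACY ANALYSIS

We first study the distances from one node to $d$ neighbors, about which the adversary has arbitrary side information. Fix $\delta\in(0,1/4)$ and put

$$\theta=\delta^2,\qquad L=\lfloor(1-\delta)\ell\rfloor,\qquad g=\lceil\sqrt L\rceil,\qquad\Gamma=(\mathbb Z/2^L\mathbb Z)^d.$$

Thus $4^L\le F^{1-\delta}$. Throughout, $F$ is large. A subgroup of $\Gamma$ is *short* if it is generated by at most $d$ vectors with coordinates in $[-2b,2b]$. There are at most $(4b+1)^{d^2}$ short subgroups.

For random vectors over $\mathbb F_2$, the Ruzsa distance is $\rho[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$, computed with independent copies. It satisfies the triangle inequality [12].

**Lemma 1.** *(Polynomial Freiman–Ruzsa [12, Theorem 1.8]) For random vectors $X,X'$ in $\mathbb F_2^r$, there is a subspace $Q$ whose uniform distribution $U_Q$ satisfies $\rho[X;U_Q]\le6\rho[X;X']$.*

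We use this to show that a few dilated copies of a bounded random vector nearly fill a short subgroup.

**Lemma 2.** *There are coefficients $q_1,\dots,q_m\in\{1,2,4,\dots,2^{L-1}\}$, depending only on $L$, with $L\le m\le L^{O(1)}$ and the following property. Let $(\sigma,z)$ be a finite-valued random pair, where $z\in\Gamma$ has coordinates in $[-b,b]$. Then some short subgroup $\Lambda$ satisfies*

$$H(z\bmod\Lambda\mid\sigma)\le d/L\tag{5}$$

*and, for independent copies $(\sigma_k,z_k)$ and any $y\in\Gamma$ independent of them,*

$$H\Big(y+\sum_kq_kz_k\,\Big|\,\sigma_1,\dots,\sigma_m\Big)\ge H(y\bmod\Lambda)+\log|\Lambda|-d/L.\tag{6}$$

*Proof.* Put $\kappa=L^{-2}$. Choose a subgroup $\Lambda$ minimizing $H(z\bmod\Lambda\mid\sigma)+\kappa\log|\Lambda|$. Comparison with $\Gamma$ gives (5). With $c=(\sigma,z\bmod\Lambda)$, minimality also gives

$$H(z\bmod\Lambda'\mid c)\ge\kappa\log[\Lambda:\Lambda']\quad\text{for all }\Lambda'\le\Lambda.\tag{7}$$

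Let $\Lambda'$ be generated by the elements of $\Lambda$ with coordinates in $[-2b,2b]$. The left side of (7) then vanishes, so $\Lambda'=\Lambda$. The space $\Lambda/2\Lambda$ has dimension at most $d$. Lifts of any basis generate $\Lambda$, because $2^L\Lambda=0$. Hence $\Lambda$ is short.

Subtract from $z$ a fixed representative of its coset, and reduce modulo $2\Lambda$ to obtain $w\in\Lambda/2\Lambda$. Call $(w,c)$ *$\alpha$-spread* if the image of $w$ in every $r$-dimensional quotient has entropy at least $\alpha r$ given $c$, for all $r$. By (7), our pair is $\kappa$-spread. We claim that if $(w,c)$ is $\alpha$-spread and $(w',c')$ is an independent copy, then $(w+w',(c,c'))$ is spread with parameter $\alpha+\alpha(1-\alpha)/28$.

Pass to a quotient of dimension $r$, and write $w_c$ for the conditional law. Then

$$\Delta:=H(w+w'\mid c,c')-H(w\mid c)=\mathbb E\,\rho[w_c;w_{c'}].$$

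Choose $c_0$ with $\mathbb E\,\rho[w_c;w_{c_0}]\le\Delta$, and then $c_1$ with $\rho[w_{c_1};w_{c_0}]\le\Delta$. Lemma 1 and the triangle inequality give a subspace $Q$ with $\mathbb E\,\rho[w_c;U_Q]\le7\Delta$. Equivalently,

$$H(w\bmod Q\mid c)+\big[H(w\bmod Q\mid c)+\dim Q-H(w\mid c)\big]\le14\Delta.$$

Both summands are nonnegative. Hence $\alpha(r-\dim Q)\le14\Delta$ and $\dim Q\le H(w\mid c)+14\Delta$. It follows that $\Delta\ge\alpha(r-H(w\mid c))/28$, which proves the claim.

After $O(\log L)$ doublings, a sum of $j=L^{O(1)}$ copies is $(1-\kappa)$-spread. Let $q_1,\dots,q_m$ list each of $1,2,\dots,2^{L-1}$ exactly $j$ times. Given $\mathbf c=(c_1,\dots,c_m)$ for these $m$ copies, the sum $\sum q_kz_k$ is a constant plus $\sum_l2^lu_l$, with independent $u_l\in\Lambda$. Put $T_l=\sum_{l'\ge l}2^{l'}u_{l'}$. Revealing $T_l\bmod2^{l+1}\Lambda$ first gives

$$H(T_l\mid\mathbf c)\ge H(2^lu_l\bmod2^{l+1}\Lambda\mid\mathbf c)+H(T_{l+1}\mid\mathbf c).$$

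The first term is at least $(1-\kappa)\log[2^l\Lambda:2^{l+1}\Lambda]$, by spreadness. Thus $H(T_0\mid\mathbf c)\ge(1-\kappa)\log|\Lambda|\ge\log|\Lambda|-d/L$. Finally, $H(y+T_0\mid\mathbf c)\ge H(y\bmod\Lambda)+H(T_0\mid\mathbf c)$, which gives (6). □

Next, we show that adding a dilated term barely increases the entropy of a long sum, even when the terms are only nearly independent.

**Lemma 3.** *Let $z_1,\dots,z_N\in\Gamma$ be random, with all entropies conditioned on a common variable. Suppose that joint entropies of integer combinations of the $z_k$ are invariant under permuting indices. Suppose also that $I(P;(z_k)_{k\in\mathcal J})\le\eta$ whenever $P$ is an integer combination involving no index in $\mathcal J$. Let $R\ge2$ and $n_0\ge4^LR^g$ be integers, with $N\ge2n_0$. For $S=z_1+\dots+z_{n_0}$ and $q\in\{1,2,4,\dots,2^{L-1}\}$,*

$$H(S+qz_N)-H(S)\le gdL/R+O(g2^g\eta).$$

*Proof.* Write $C(P;Q)=H(P+Q)-H(P)$. For combinations with disjoint index sets,

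$$C(P;Q)\ge-\eta,\qquad C(P+P';Q)\le C(P;Q)+2\eta,\tag{8}$$

$$C(P_1+\dots+P_K;KQ)\le\sum_{k=1}^KC(P_k;Q)+K\eta.\tag{9}$$

The first bound follows from $H(P+Q)\ge H(P\mid Q)$. The second follows from the submodularity inequality

$$H(P+P'+Q)+H(P,P',Q)\le H(P+Q,P')+H(P+P',Q).$$

The left side of (9) is at most $I(Q;(P_k+Q)_k)$, which is at most $\sum_kH(P_k+Q)-H(P_1,\dots,P_K\mid Q)$. This proves (9).

Let $Q^{[k]}$ be the sum of $k$ copies of $Q$ on disjoint index sets. The terms $C(Q^{[1]};Q),\dots,C(Q^{[k]};Q)$ telescope to at most $\log|\Gamma|=dL$. By (8), $C(Q^{[k]};Q)\le dL/k+2\eta$. Taking $k=KR$ and using (9),

$$C(Q^{[K^2R]};KQ)\le dL/R+3K\eta.\tag{10}$$

Factor $q=K_1\cdots K_g$ with each $K_i\le2^g$. Put $\nu_g=1$ and $\nu_{i-1}=K_i^2R\nu_i$. Let $Q_i$ be $K_1\cdots K_i$ times a sum of $\nu_i$ variables, using disjoint indices for different $i$. This is possible since $\nu_0=q^2R^g\le n_0$ and $\sum\nu_i\le2n_0$. By (8),

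$$C(Q_0;Q_g)\le H(Q_0+\dots+Q_g)-H(Q_0)+\eta\le\sum_{i=1}^gC(Q_{i-1};Q_i)+(2g+1)\eta.$$

Apply (10) to each term. Then use (8) to extend $Q_0$ to $n_0$ summands. □

In the next two lemmas, $\mathbf A=(a_{vi})$ is a $d\times t$ array with rows $\mathbf a_v$ and columns $A_i$, where $\delta F/2\le t\le F$. The vector $\mathbf x\in\mathcal X^t$ and the array $\mathbf A$ are jointly admissible. We apply $\phi$ to columns coordinatewise and put

$$Y=\sum_{i=1}^t\phi(x_i,A_i)\in\Gamma.$$

**Lemma 4.** *Suppose $d\le F/(\delta\ell)$. With probability $1-o(1)$ over $\mathbf A$, every short subgroup $\Lambda$ satisfies*

$$H_{\mathbf x}(Y\bmod\Lambda)\ge\min\{H(\mathbf x),\log[\Gamma:\Lambda]\}-o(F),$$

*where $H_{\mathbf x}$ denotes entropy with $\mathbf A$ held fixed.*

*Proof.* Fix $\epsilon>0$, and define $c>0$ by $|\mathcal X|^{-c}=1-\beta/2$.

*Step 1: one row.* Let $\mu$ be a law on $\mathcal X^t$ with atoms at most $2^{1-\epsilon F}$. Let $\psi$ be an integer-valued function, and let $M$ divide $2^L$. We claim that, except with probability $2^{-c\epsilon F/2}$ over an admissible row $\mathbf a$,

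$$H_{\mathbf x\sim\mu}\Big(\sum_i\phi(x_i,a_i)+\psi(\mathbf x)\bmod M\Big)\ge\log M-O(1).\tag{11}$$

For all but $O(1)$ frequencies $\omega\in M^{-1}\mathbb Z/\mathbb Z$, each of $\omega,2\omega,\dots,2b\omega$ is at distance at least $2^{-L}$ from $\mathbb Z$. Fix such an $\omega$. Put $q=F^{1-\delta/2}$ and $1/p=1-c/q$. For $f:\mathcal X\to\mathbb C$, define

$$Tf(a)=\sum_\xi f(\xi)\exp(2\pi\mathrm i\,\omega\phi(\xi,a)).$$

We show that

$$\mathbb E|Tf(a_i)|^q\le(1+o(1))\|f\|_p^q.\tag{12}$$

Normalize $\|f\|_1=1$, so that $|Tf|\le1$. Jensen's inequality gives $\|f\|_p^q\ge2^{-cH(|f|)}\ge1-\beta/2$. If at most one value of $|f|$ exceeds $1/\ell$, then $H(|f|)=o(1)$ and (12) follows.

Otherwise, take two such symbols $\xi,\xi'$. The relative phase of their terms changes by $4\pi\omega\phi(\xi,\xi')$ between $a=\xi$ and $a=\xi'$. At one of these two values it is therefore at least $\pi2^{-L}$ from $2\pi\mathbb Z$, and there $|Tf(a)|\le1-\Omega(4^{-L}/\ell)$. Since $q4^{-L}\ge F^{\delta/2}$, the left side of (12) is at most $1-\beta+o(1)$. This proves (12).

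As $p\le q$, Minkowski's integral inequality allows us to multiply (12) over the $t$ coordinates. Apply the result to $\mu\exp(2\pi\mathrm i\,\omega\psi)$. The Fourier coefficient at $\omega$ of the variable in (11) then has $q$-th absolute moment at most

$$2^{o(F)}\|\mu\|_p^q\le2^{o(F)}\|\mu\|_\infty^c\le2^{-c\epsilon F+o(F)}.$$

We have $F^q=2^{o(F)}$. By Markov's inequality and a union bound, all these coefficients are at most $1/F$ in modulus, except with the stated probability. Parseval's identity then bounds the collision probability by $O(1/M)$, which gives (11).

*Step 2: all rows.* Write $h=H(\mathbf x)$. By Chebyshev's inequality, the atoms of $\mathbf x$ larger than $2^{-h+\epsilon F}$ have total mass $o(1)$. Condition on avoiding them, which costs $o(F)$ in the final bound.

Fix $\Lambda$. Let $\Gamma_v$ be generated by $\Lambda$ and the unit vectors with indices greater than $v$. Put $M_v=[\Gamma_{v-1}:\Gamma_v]$ and $Y^{(v)}=Y\bmod\Gamma_v$. The variable $Y^{(v)}$ depends on $\mathbf A$ only through its first $v$ rows. Given $Y^{(v-1)}=y$, it is equivalent to $Y_v+\psi(\mathbf x)\bmod M_v$, where $\psi$ depends only on $y$ and the earlier rows.

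Consider the indices $v$ with $M_1\cdots M_{v-1}\le2^{h-3\epsilon F}$. The values $y$ of probability below $2^{-h+2\epsilon F}$ have total mass at most $2^{-\epsilon F}$. For every other $y$, Step 1 applies to the conditional law of $\mathbf x$. Call row $v$ *bad* if (11) fails on a set of these $y$ of mass greater than $\epsilon$. Given the earlier rows, this has probability at most $2^{-c\epsilon F/3}$.

Hence at least $\epsilon F/L$ rows are bad with probability at most $2^{d-c\epsilon^2F^2/(3L)}$. There are only $2^{o(F^2/L)}$ short subgroups, so with probability $1-o(1)$ this happens for none of them. Each remaining index under consideration contributes at least $(1-2\epsilon)\log M_v-O(1)$ to the chain rule. The total is at least $\min\{h,\log[\Gamma:\Lambda]\}-O(\epsilon F)-o(F)$. Let $\epsilon\to0$. □

We can now add the randomness of a node to the uncertainty about its neighbors. This is the central estimate.

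**Lemma 5.** *Let $W$ be any finite-valued variable such that $\mathbf x$ is independent of $(\mathbf A,W)$. Let $\mathcal Q$ be a $\theta$-random subset of $[t]$, and put*

$$f_v=\frac1{H(\mathbf a_v)}\sum_{i=1}^t\mathbb E_{\mathcal Q}\,H(a_{vi}\mid a_{<v,i},\mathbf A_{\mathcal Q\setminus i},W)\in[0,1],$$

*where $\mathbf A_{\mathcal Q\setminus i}$ denotes the indicated columns.*

*(a) For every $d$,*
$$H(Y\mid W,\mathbf x)\ge L\sum_{v=1}^df_v-o(dL).$$

*(b) If $d\le F/(\delta\ell)$, then for every $\mathcal B\subseteq[d]$,*
$$H(Y\mid W)\ge\min\{H(\mathbf x),L(d-|\mathcal B|)\}+L\sum_{v\in\mathcal B}f_v-o(F).$$

*Proof. Step 1: pinning.* Take $m$ and $q_k$ from Lemma 2, and set

$$R=mL,\quad n_0=\lceil F^{1-\delta}R^g\rceil,\quad N=mn_0+1,\quad r_0=\lceil F^{\delta/2}\rceil,\quad\eta=dL/r_0.$$

Since $R^g=F^{o(1)}$, we have $(r_0+1)N=o(F)$.

Order the columns by a uniform random permutation $\pi$. After the first $N$ positions, form $r_0$ groups of $N$ positions each. Choose $r$ uniformly from $\{0,\dots,r_0-1\}$, and call the columns of the first $r$ groups *pinned*. Let $\mathbf x'$ be an independent copy of $\mathbf x$. For $k\le N$, put

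$$\sigma_k=(\pi(k),x_{\pi(k)},x'_{\pi(k)}),\qquad z_k=\phi(x'_{\pi(k)},A_{\pi(k)})-\phi(x_{\pi(k)},A_{\pi(k)}).$$

Let $\mathcal J=\{\pi(1),\dots,\pi(N-1)\}$. Also draw $m$ triples $\hat\sigma_k=(i_k,\xi_k,\xi'_k)$ independently. Here $i_k$ is uniform among the unpinned indices outside $\mathcal J$, and $\xi_k,\xi'_k$ are fresh independent samples from the law of $x_{i_k}$.

Call $\pi,r,\mathbf x,\mathbf x',\hat\sigma$ the *labels*, and let $\mathcal F$ consist of $W$, the labels and the pinned columns. The labels are independent of $(\mathbf A,W)$. So in an entropy conditioned on $\mathcal F$, we may drop any label that affects neither the variables concerned nor the choice of pinned columns.

Given $\mathcal F$, entropies of combinations of the $z_k$ are invariant under permuting indices. Let $P$ be either $Y$ or an integer combination of the $z_k$. Take any set of positions in $[N]$ that $P$ does not involve, allowing all positions when $P=Y$. Swap these with positions in group $r+1$. This shows that the information between $P$ and the corresponding $z_k$ is at most $I(P;\text{columns of group }r+1\mid\mathcal F)$. The average over $r$ telescopes to at most $dL/r_0=\eta$. In particular, Lemma 3 applies conditionally on $\mathcal F$.

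*Step 2: adding noise at little cost.* Let $\Omega=(S_1,\dots,S_m)$ list the sums of the $m$ consecutive blocks of $n_0$ variables $z_k$. Then $\tilde Y=Y+\sum_kS_k$ is obtained from $Y$ by replacing $\mathbf x$ with $\mathbf x'$ on $\mathcal J$. This replacement preserves the joint law of $(\mathbf x,\mathbf A,W)$.

Let $\mathcal C$ consist of $W$, $\Omega$, $\sigma_1,\dots,\sigma_{N-1}$, and the pinned indices and columns. The law of $\mathbf A$ given $(\mathcal F,\Omega)$ depends only on $\mathcal C$. Using fresh randomness for each $k$, draw $\hat A_k$ from the conditional law of column $i_k$, and put

$$\hat z_k=\phi(\xi'_k,\hat A_k)-\phi(\xi_k,\hat A_k),\qquad U=\sum_{k=1}^mq_k\hat z_k.$$

Given $\mathcal C$, the pairs $(\hat\sigma_k,\hat z_k)$ are independent copies of $(\sigma_N,z_N)$. Thus, given $\mathcal F$, functions of $(\Omega,\hat z_k)$ have the same entropies as the corresponding functions of $(\Omega,z_N)$.

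Condition on $\mathcal F$ throughout this paragraph. The $\hat z_k$ are independent of each other and of $Y$ given $\Omega$. Hence $I(Y,\Omega;\hat z)\le mI(\Omega;z_N)\le m\eta$. Step 1 also gives $H(Y,\Omega)\ge H(Y)+\sum_kH(S_k)-m\eta$. Therefore,

$$\begin{aligned}I(\hat z;\tilde Y+U)&\le H\big(Y,(S_k+q_k\hat z_k)_k\big)-H(Y,\Omega\mid\hat z)\\&\le\sum_k\big[H(S_k+q_kz_N)-H(S_k)\big]+2m\eta\\&\le gd+O(mg2^g\eta)=o(dL),\end{aligned}\tag{13}$$

where the last line uses Lemma 3.

For part (a), let $\mathcal F^-=\mathcal F$. For part (b), obtain $\mathcal F^-$ by omitting the entries of $\mathbf x$ outside $\mathcal J$. Given $\mathcal J$, those entries are independent of $(\mathcal F^-,\mathbf A,\hat z)$, so (13) also holds conditionally on $\mathcal F^-$. In both cases, the entropy we wish to bound is at least

$$\begin{aligned}H(\tilde Y\mid\mathcal F^-,\hat z)&=H(\tilde Y+U\mid\mathcal F^-)-I(\hat z;\tilde Y+U\mid\mathcal F^-)\\&\ge H(\tilde Y+U\mid\mathcal F^-,\mathbf A)-o(dL).\end{aligned}$$

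Let $\Lambda=\Lambda(\mathcal C)$ be given by Lemma 2 for the conditional law of $(\sigma_N,z_N)$. Fix $\mathbf A$ and all of $\mathcal F^-$ except $\hat\sigma$. This fixes $\mathcal C$ and makes $\tilde Y$ independent of the pairs $(\hat\sigma_k,\hat z_k)$. By (6),

$$H(Y\mid W,\mathbf x)\ge\mathbb E\log|\Lambda|-o(dL).\tag{14}$$

In case (b), the term $H(y\bmod\Lambda)$ in (6) is at least $H_{\mathbf x}(Y\bmod\Lambda)-N\log|\mathcal X|$. Lemma 4 holds for all short subgroups simultaneously, so

$$H(Y\mid W)\ge\mathbb E\min\{H(\mathbf x)+\log|\Lambda|,\ dL\}-o(F).\tag{15}$$

*Step 3: the size of $\Lambda$.* Call $v$ *free* if $\Lambda$ contains a vector whose first $v-1$ coordinates vanish and whose $v$-th coordinate is a nonzero integer in $[-2b,2b]$. Filtering $\Lambda$ by coordinates gives

$$\log|\Lambda|\ge(L-\log(2b))\cdot\#\{\text{free }v\}.\tag{16}$$

Put $i=i_1$. Let $c$ list the residues of $\phi(\xi',A_i)-\phi(\xi,A_i)$ modulo $\Lambda$, over all pairs $\xi,\xi'$. Each pair has probability at least $\beta^2$, so (5) gives $H(c\mid\mathcal C,i)\le\beta^{-2}d/L$. By the chain rule, the numbers $\epsilon_v=I(a_{vi};c\mid a_{<v,i},\mathcal C,i)$ sum to $o(d)$.

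If $v$ is not free, then $c$ and $a_{<v,i}$ determine all the integers $\phi(\xi',a_{vi})-\phi(\xi,a_{vi})$. These determine $a_{vi}$, which is their unique minimizer in $\xi'$. Let $P_{vi}$ be the prior law of $a_{vi}$. Bounding entropy by cross-entropy gives

$$\begin{aligned}H(a_{vi}\mid a_{<v,i},\mathcal C,i)&\le\epsilon_v+\mathbb E\big[\mathbf 1_{v\text{ free}}\log(1/P_{vi}(a_{vi}))\big]\\&=\epsilon_v+\Pr(v\text{ free})\,H(\mathbf a_v)/t+o(1).\end{aligned}$$

For the equality, note that given $(\mathcal C,\mathbf A)$, the index $i$ is uniform on $t-o(F)$ columns. Moreover, $t^{-1}\sum_j\log(1/P_{vj}(a_{vj}))$ has mean $H(\mathbf a_v)/t$ and variance $o(1)$.

On the other hand, $i$ is marginally uniform on $[t]$. Given $i$, the variable $\mathcal C$ depends only on $W$, the labels and a uniformly chosen set of $o(F)$ other columns. This set can be coupled to lie in $\mathcal Q\setminus i$ with probability $1-o(1)$. So the left side above is at least $f_vH(\mathbf a_v)/t-o(1)$. We conclude that

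$$\Pr(v\text{ free})\ge f_v-\epsilon_v/\beta-o(1).$$

With (14) and (16), this proves (a). If $\mathcal B$ contains $n_{\mathcal B}$ free indices, the minimum in (15) is at least $\min\{H(\mathbf x),L(d-|\mathcal B|)\}+Ln_{\mathcal B}-O(d)$. This proves (b). □

We now return to the whole graph.

**Proposition 1.** *Suppose that all edges can be assigned so that each $v\in\mathcal U$ receives $k_v\le h_v/\ell$ of them. Then $H(\mathbf D\mid\mathbf X_{\mathcal K})\ge\ell|\mathcal E|-o(nF)$.*

*Proof.* We have $\ell|\mathcal E|=O(nF)$, so only $O(\delta n)$ unknown nodes have degree above $F/(\delta\ell)$. Declare these nodes known and delete the edges assigned to them. This cannot increase the entropy, and it reduces $\ell|\mathcal E|$ by $O(\delta nF)$. We may thus assume this degree bound for unknown nodes.

For $\mathcal S\subseteq\mathcal V$ and $\mathcal I\subseteq[F]$, let $\mathbf D^{\mathcal S,\mathcal I}$ list the distances on edges inside $\mathcal S$, computed from the features in $\mathcal I$ and reduced modulo $2^L$. For independent $p$-random $\mathcal S$ and $\tau$-random $\mathcal I$, define the polynomial

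$$\Phi(p,\tau)=\mathbb E\,H(\mathbf D^{\mathcal S,\mathcal I}\mid\mathbf X_{\mathcal K}).$$

Each partial derivative is the sum, over nodes or over features, of the expected increase from adding that element.

*Adding a feature.* Order the nodes, and for $v\in\mathcal U$ put

$$\hat h_v(\mathcal S,\tau)=\sum_{i=1}^F\mathbb E_{\mathcal I}\,H(x_{vi}\mid x_{<v,i},\mathbf D^{\mathcal S,\mathcal I\cup i},\mathbf X_{\mathcal K})\le h_v.$$

Conditioning on an entire column of $\mathbf X$ removes that feature from the distances. Hence adding feature $i$ increases the entropy by the conditional mutual information between column $i$ and $\mathbf D^{\mathcal S,\mathcal I\cup i}$. The chain rule gives

$$\partial_\tau\Phi(p,\tau)=\sum_{v\in\mathcal U}\mathbb E_{\mathcal S}\big[h_v-\hat h_v(\mathcal S,\tau)\big].\tag{17}$$

The same observation shows that $\hat h_v$ is nondecreasing in $\tau$. So $\partial_\tau\Phi$ is nonincreasing in $\tau$ and lies between $0$ and $O(nF)$.

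*Adding a node.* Let $\delta\le p\le\tau\le1$. To add node $u$, apply Lemma 5 to $\mathbf x_u$ and the rows of its neighbors in $\mathcal S$, all restricted to $\mathcal I$. The requirement $|\mathcal I|\ge\delta F/2$ holds with probability $1-o(1)$. Take

$$W=(\mathbf D^{\mathcal S\setminus u,\mathcal I},\mathbf X_{\mathcal K\setminus u}).$$

Let $\mathcal B$ consist of the neighbors $v\in\mathcal S$ for which the edge $uv$ is assigned to $v$. If $u$ is known, these are all its neighbors in $\mathcal S$, and we use part (a). Otherwise we use part (b).

To bound $f_v$ from below, condition further on $\mathbf D^{\mathcal S,\mathcal I}$, $\mathbf X_{\mathcal K}$, all earlier entries of column $i$, and the entire columns in $\mathcal Q\setminus i$. The set $\mathcal I\setminus\mathcal Q$ is $(1-\theta)\tau$-random, so the sum defining $f_v$ has expectation at least $\tau\hat h_v(\mathcal S,(1-\theta)\tau)$. Its denominator is $\tau h_v+o(F)$ with probability $1-o(1)$. Therefore

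$$\mathbb E_{\mathcal I}f_v\ge\hat h_v(\mathcal S,(1-\theta)\tau)/h_v-o(1).$$

For unknown $u$, the number $d-|\mathcal B|$ is binomial with parameters $k_u$ and $p$. Since $\tau h_u\ge pLk_u$, the minimum in part (b) has expectation at least $pLk_u-o(F)$. The errors over all nodes total $o(nF)+o(L|\mathcal E|)=o(nF)$.

Each $v\in\mathcal S\cap\mathcal U$ belongs to the set $\mathcal B$ of exactly $k_v$ nodes. Summing over $u$,

$$\begin{aligned}\partial_p\Phi(p,\tau)&\ge pL|\mathcal E|+\sum_{v\in\mathcal U}\frac{Lk_v}{h_v}\,\mathbb E\big[\mathbf 1_{v\in\mathcal S}\,\hat h_v(\mathcal S,(1-\theta)\tau)\big]-o(nF)\\&\ge2pL|\mathcal E|-\partial_\tau\Phi(p,(1-\theta)\tau)-o(nF).\end{aligned}\tag{18}$$

The second line uses (17), $\sum_vk_v=|\mathcal E|$, and $Lk_v\le h_v$.

*Adding both.* Set $\tau=p+\zeta$, where $\zeta$ is uniform on $[0,\delta]$ and $p\in[\delta,1-\delta]$. By monotonicity, $\partial_\tau\Phi(p,(1-\theta)\tau)\le\partial_\tau\Phi(p,\tau-\theta)$. After averaging over $\zeta$, removing the shift by $\theta$ costs $O(\theta nF/\delta)=O(\delta nF)$. Thus (18) gives

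$$\frac{d}{dp}\,\mathbb E_\zeta\,\Phi(p,p+\zeta)\ge2pL|\mathcal E|-O(\delta nF)-o(nF).$$

Integrate over $[\delta,1-\delta]$. As $\Phi$ is nonnegative and nondecreasing in both arguments,

$$H(\mathbf D\mid\mathbf X_{\mathcal K})\ge\Phi(1,1)\ge(1-2\delta)L|\mathcal E|-O(\delta nF)-o(nF).$$

Letting $\delta\to0$ completes the proof. □

The main result follows.

**Theorem 1.** *For every $\epsilon>0$ there is $F_0=F_0(\epsilon,\mathcal X,\phi,\beta)$ with the following property. For all $F\ge F_0$, every graph $\mathcal G$, every set $\mathcal K$ of known nodes, and every admissible array $\mathbf X$,*

$$\Big|H(\mathbf X_{\mathcal U}\mid\mathbf X_{\mathcal K},\mathbf D)-\max_{\mathcal T\subseteq\mathcal U}\Big\{h(\mathcal T)-\frac{\log F}2\,e(\mathcal T)\Big\}\Big|\le\epsilon nF.$$

**Remark 1.** The corresponding statement for generic real points is false. The complete graph on $2F$ points in $\mathbb R^F$ has about $2F^2$ edges and $2F^2$ unknown coordinates. Yet rotations leave about $F^2/2$ degrees of freedom, a constant fraction of the total. Discreteness enters our proof through Lemma 4: the relevant degrees are $o(F)$, so a short subgroup is too cheap to describe to be aligned with the data.

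*Proof.* Let $\mathcal T$ attain $\Pi$. Since $\Pi\ge0$, we have $e(\mathcal T)=O(nF/\ell)$. Revealing all rows outside $\mathcal T$ and using (3),

$$\mathsf P\ge h(\mathcal T)-(\ell+O(1))e(\mathcal T)=\Pi-o(nF).$$

Conversely, use (4) with $c_v=\lfloor h_v/\ell\rfloor$. It gives an assignable edge set $\mathcal E'$ with $\ell|\mathcal E'|\ge h(\mathcal U)-\Pi-n\ell$. Apply Proposition 1 to $\mathcal E'$. By (2), $\mathsf P\le\Pi+o(nF)$. □

Next, we locate the remaining uncertainty. For $0\le\gamma<1$, let $\mathcal T_\gamma\subseteq\mathcal U$ be any maximizer of $(1-\gamma)h(\mathcal T)-\ell e(\mathcal T)$.

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

*(i) The set $\mathcal S=\mathcal U\setminus\mathcal T_0$ is exposed: $H(\mathbf X_{\mathcal S}\mid\mathbf X_{\mathcal K},\mathbf D)=o(|\mathcal S|F)$.*

*(ii) Fix $\gamma\in(0,1)$. Put $\mathcal T=\mathcal T_\gamma$, and give the adversary $Z=(\mathbf D,\mathbf X_{\mathcal V\setminus\mathcal T})$. Then*
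$$\sum_{v\in\mathcal T}\sum_{i=1}^FI(x_{vi};Z)=o(|\mathcal T|F).$$

*(iii) In (ii), suppose also that the nodes of $\mathcal T$ have degree at most $C_0F/\ell$, with $C_0$ fixed. If $v$ has $\lambda_v$ neighbors outside $\mathcal T$, then*
$$\sum_{v\in\mathcal T}\big|H(\mathbf x_v\mid Z)-(h_v-\ell\lambda_v)\big|=o(|\mathcal T|F).$$

**Remark 2.** Part (i) allows for symmetries, such as a common permutation of the features. By part (ii), almost no feature in $\mathcal T_\gamma$ can be guessed appreciably better than from its prior. Part (iii) is the per-point measure of [1] in entropy form. It says that edges inside $\mathcal T_\gamma$ reveal only $o(F)$ bits about a typical individual point. All three statements are averages over nodes.

*Proof.* (i) Let $\mathcal S'\subseteq\mathcal S$. Maximality of $\mathcal T_0$ shows that at least $h(\mathcal S')/\ell$ edges meet $\mathcal S'$ and avoid $\mathcal T_0$. So the graph induced on $\mathcal S\cup\mathcal K$ has $\Pi=0$, and Theorem 1 applies to it.

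For the other parts, regard $\mathcal T$ as the unknown set, so that $n=|\mathcal T|$, and discard edges that avoid it. For $\mathcal T'\subseteq\mathcal T$, maximality gives $\ell(e(\mathcal T)-e(\mathcal T'))\le(1-\gamma)h(\mathcal T\setminus\mathcal T')$. By (4), all edges can be assigned with $k_v\le(1-\gamma)h_v/\ell+1$.

(ii) Let $\Psi(\tau)$ be $\Phi(1,\tau)$ without the reduction modulo $2^L$. As in (17), $\Psi$ is concave, and $\Psi'(1)\ge\sum_{v,i}I(x_{vi};Z)$. By (3), $\Psi(1)\le\ell|\mathcal E|+o(nF)$.

Take $\tau=1-\gamma/2$. With probability $1-o(1)$ we have $\frac12\log|\mathcal I|=\ell-O(1)$. Also, each node has entropy at least $\ell k_v$ on $\mathcal I$ with probability $1-o(1)$. Discard the edges assigned to exceptional nodes, and apply Proposition 1 with $|\mathcal I|$ features. This gives $\Psi(\tau)\ge\ell|\mathcal E|-o(nF)$. Concavity yields $\Psi'(1)=o(nF)$.

(iii) We have $\lambda_v\le k_v\le h_v/\ell$. Proposition 1, applied to $v$ and its known neighbors, gives

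$$H(\mathbf x_v\mid Z)\le h_v-\ell\lambda_v+o(F).\tag{19}$$

Fix $0<\eta<\min\{1,\gamma\beta/(2C_0)\}$, and let $\mathcal R$ be an $\eta$-random subset of $\mathcal T$. Then

$$H(\mathbf X_{\mathcal R}\mid Z)=h(\mathcal R)+H(\mathbf D\mid\mathbf X_{\mathcal K\cup\mathcal R})-H(\mathbf D\mid\mathbf X_{\mathcal K}).$$

Declare $\mathcal R$ known and discard the edges inside $\mathcal K\cup\mathcal R$. Their expected number is at most $\eta\sum_v\lambda_v+\eta^2|\mathcal E|$. Move every other edge assigned to $\mathcal R$ to its opposite endpoint. By the degree bound and the choice of $\eta$, each node stays within capacity $h_v/\ell$ with probability $1-o(1)$. Discard the edges of overloaded nodes. Proposition 1 and (3) now give

$$\eta\sum_vH(\mathbf x_v\mid Z)\ge\mathbb E\,H(\mathbf X_{\mathcal R}\mid Z)\ge\eta\sum_v(h_v-\ell\lambda_v)-O(\eta^2nF)-o(nF).$$

Divide by $\eta$, let $\eta\to0$, and combine with (19). □

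## 4. EXAMPLES

We now evaluate the formula for uniform features in $\{0,\dots,s\}$, with $s$ fixed. Each point has a capacity of

$$k^*=\frac{h_v}{\ell}=\frac{2F\log(s+1)}{\log F}$$

edges. Suppose the edges meeting $\mathcal U$ can be split fractionally among their unknown endpoints so that every unknown node has the same load $\bar k$. Then $e(\mathcal T)\ge\bar k|\mathcal T|$, with equality for $\mathcal T=\mathcal U$. Theorem 1 gives

$$\mathsf P=n\ell\max\{k^*-\bar k,0\}+o(nF).$$

Table 1 lists several cases.

**Table 1.** Load per unknown point. The threshold is $\bar k=k^*$.

| Graph | Load $\bar k$ |
|---|---|
| One unknown point with $\lambda$ known neighbors | $\lambda$ |
| Any $\Delta$-regular graph, no known points | $\Delta/2$ |
| Each unknown point has $\lambda$ known and $\Delta$ unknown neighbors | $\lambda+\Delta/2$ |
| Any biregular bipartite graph with degrees $\Delta_1,\Delta_2$, no known points | $\Delta_1\Delta_2/(\Delta_1+\Delta_2)$ |
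| Each point selects $K$ others, no pair twice, no known points | $K$ |

If $\bar k\ge k^*$, all of $\mathcal U$ is exposed. If $\bar k\le(1-\gamma)k^*$ for a fixed $\gamma>0$, Theorem 2(ii) applies to all of $\mathcal U$. The transition is therefore all-or-nothing. For binary data on a regular graph, it occurs at degree $(4+o(1))F/\log F$, whatever the number of nodes.

These examples show that a test applied to one point at a time can err in either direction. With no known points, a test that uses only the adversary's anchors sees no danger, although a $2k^*$-regular graph is exposed. In a $1.5k^*$-regular graph, the neighbors of any point would leave it only $o(F)$ bits of uncertainty, yet almost all features are protected. A sufficient design rule for the protection in Theorem 2(ii) is that the edges be assignable with at most $(1-\gamma)h_v/\ell$ at each unknown node $v$. One flow computation checks this rule.

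## 5. CONCLUSION

We have shown that, for independent features over a fixed alphabet, the privacy left by the exact weights of any fixed graph is given to first order by a minimum cut. The same computation identifies the exposed points and, with a fixed margin, the protected ones. Guarantees for every individual node, graphs chosen from the features, and efficient reconstruction near the threshold remain open.

## 6. REFERENCES

[1] B. Güler, A. S. Avestimehr, and A. Ortega, "Privacy-aware distributed graph-based semi-supervised learning," in *IEEE Int. Workshop on Machine Learning for Signal Processing*, 2019.

[2] D. Zhou, O. Bousquet, T. Lal, J. Weston, and B. Schölkopf, "Learning with local and global consistency," *Adv. in Neural Inf. Proc. Sys.*, 2004.

[3] R. Fierimonte, S. Scardapane, A. Uncini, and M. Panella, "Fully decentralized semi-supervised learning via privacy-preserving matrix completion," *IEEE Trans. on Neural Net. and Learning Sys.*, vol. 28, no. 11, 2016.

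[4] J. Scott, M. Yeo, and C. H. Lampert, "Cross-client label propagation for transductive and semi-supervised federated learning," *arXiv:2210.06434*, 2022.

[5] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[6] Z. Jiang and N. Polyanskii, "On the metric dimension of Cartesian powers of a graph," *J. Combin. Theory Ser. A*, vol. 165, 2019.

[7] J. Scarlett and V. Cevher, "Phase transitions in the pooled data problem," *Adv. in Neural Inf. Proc. Sys.*, 2017.

[8] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': sharp phase transitions for noiseless discrete channels," *arXiv:2102.12422*, 2021.

[9] R. Kueng and J. A. Tropp, "Binary component decomposition Part I: the positive-semidefinite case," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[10] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engrg. Math.*, vol. 4, 1970.

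[11] Y. Peled, "On the $d$-rigidity phase transition in random graphs," *arXiv:2605.25711*, 2026.

[12] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; *arXiv:2311.05762*.

[13] E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, "Polynomial Freiman-Ruzsa, Reed-Muller codes and Shannon capacity," *arXiv:2411.13493*, 2024.

[14] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. on Telecommunications*, vol. 19, 2008.

[15] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," *arXiv:2306.13403*, 2023.

[16] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. on Inf. Theory*, vol. 54, 2008.

[17] A. Rao and A. Yehudayoff, "Anti-concentration in most directions," *arXiv:1811.06510*, 2018.

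[18] A. T. Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," preprint, 2023.
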